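# Optimal Nonlinear Relaying of Gaussian Codebooks With Arbitrary Covariance in Full-Duplex Gaussian Relay Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the strictly causal full-duplex Gaussian relay channel when the source uses a Gaussian codebook of arbitrary covariance and the relay, which does not know the codebook, may apply any nonlinear map. For every transmit covariance, we determine the largest rate that such a relay can support. It is the value of an explicit convex program, and it is approached by two triangular precoders and a sequential quantizer. Optimizing also over the covariance and the block length gives three consequences within this class of schemes. First, for every nonzero source–relay gain, amplify-and-forward (AF) relaying is exactly optimal once the source power and the ratio of relay power to source power are sufficiently small. Second, AF is strictly suboptimal when the relay power is large enough. Third, as the source power grows, the optimal gain over direct transmission is given by a closed form, with a relative error that vanishes uniformly in the relay power. This gain exceeds that of compress-and-forward. The capacity with unrestricted codebooks is not determined.

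**Index Terms**—Full-duplex relaying, oblivious relaying, hybrid coding, Fisher information, convex optimization.

## I. INTRODUCTION

A relay can assist a source without decoding its message. Two standard ways of doing so are compress-and-forward (CF) [2] and linear, or amplify-and-forward (AF), relaying [3]. In CF, the source signal is white and the relay sends a digital description of what it has heard. In strictly causal AF, the source correlates its symbols over time, so that a filtered version of the relay's past observations adds coherently to the current symbol. Neither scheme dominates the other.

The best AF rate is the supremum of a sequence of nonconvex problems in the transmit covariance and a strictly lower triangular precoder [3]. Gohary and Yanikomeroglu [1] derived the optimal covariance for a given precoder, examined low and high source powers, and compared AF with CF numerically. Time-invariant precoders were studied in [4], and rank-one covariances in [5]. For half-duplex channels, nonlinear maps were shown in [6] to improve on linear ones, and it is observed in [1] that this advantage need not extend to full-duplex operation.

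These comparisons lead to a more basic question. If the source uses a Gaussian codebook and is free to choose its covariance, what is the best that *any* nonregenerative relay can do? We answer this question and obtain the following results.

1. For each covariance, the optimal rate over all nonlinear relays is the value of a convex program (Theorem 1 and Proposition 1). This holds for arbitrary channel matrices and relay schedules.
2. AF is exactly optimal among these relays in a region of low powers (Theorem 2), and is strictly suboptimal at high relay power (Proposition 2).
3. At high source power, the joint optimization over covariances, relay maps and block lengths has an asymptotically exact closed form solution (Theorem 3).

The closest earlier converses concern *oblivious* relays [7], [8]. Estella Aguerri *et al.* [9] found the capacity region for time-shared memoryless Gaussian inputs when the relays reach the destination over separate noiseless links. Here the relay signal is superimposed on the source signal, and the source signal has memory. One relay transmission can therefore predict the source, forward noise and carry bits at the same time, and a converse has to account for all three under a causality constraint.

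Our converse uses the relation between Fisher information and estimation error, as do [9]–[11]. The new step extracts two causal precoders from an arbitrary nonlinear relay. One comes from the second moments of its signals, and the other from the errors in estimating them. The matching scheme is a causal form of hybrid coding [12]. Its analysis combines CF with the strong functional representation lemma, following the treatment of channels with state in [13]. The matrix form of the answer is analogous to the Gaussian feedback capacity formula [14], and the all-pass filter used at high power is familiar from that problem [15].

Section II gives the model. Section III optimizes the relay for a given covariance, and Section IV optimizes the covariance as well. Section V contains examples and Section VI concludes. The proofs are in the appendixes.

*Notation:* Logarithms are natural. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\oplus$ is the direct sum. We write $Y_1^j=(Y_{1,1},\dots,Y_{1,j})$ and $U^j=(U_1,\dots,U_j)$.

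## II. SYSTEM MODEL AND DESIGN PROBLEM

Over a block of $k$ channel uses, the relay and the destination receive

$$Y_1=aX+Z_1,\qquad Y=X+bX_1+Z, \tag{1}$$

where $a,b\ne0$ and $Z_1,Z$ are independent white Gaussian vectors. By scaling, we take the noise variances to be one, $a>0$ and $b=1$. The source power is $P$. The relay power, after absorbing the factor $b^2$, is $Q$. Throughout,

$$A=1+a^2 .$$

The source sends $X\sim\mathcal N(0,\Sigma)$. The relay sends $X_{1,i}=f_i(Y_1^{i-1},W)$, where the $f_i$ are arbitrary measurable maps. The dither $W$ is independent of $(X,Z_1,Z)$ and is known to the destination. The quantity of interest is the *nonregenerative rate*

$$R_{\rm NR}(P,Q)=\sup\ \frac1k I(X;Y\mid W). \tag{2}$$

The supremum is over $k$, $\Sigma$ and the relay, subject to $\operatorname{Tr}\Sigma\le kP$ and $\mathbb E|X_1|^2\le kQ$.

This is the largest rate achievable with randomly drawn Gaussian codewords when the relay is not told the draw. Indeed, Fano's inequality gives the upper bound, and an outer Gaussian code over repeated blocks achieves every mutual information in (2). In particular, $R_{\rm NR}$ is a lower bound on the capacity of (1).

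A linear relay $X_1=DY_1$, with $D$ strictly lower triangular, yields the mutual information

$$r(\Sigma,D)=\frac12\log\frac{\det\big((I+aD)\Sigma(I+aD)^T+I+DD^T\big)}{\det(I+DD^T)}. \tag{3}$$

Restricting (2) to these relays gives the rate $R_{\rm AF}(P,Q)$ of [1], [3]. All strictly lower triangular precoders are allowed here, and the subdiagonal reduction in [1] is not used. Both $R_{\rm AF}$ and $R_{\rm NR}$ are nondecreasing and, by time sharing, concave.

## III. OPTIMIZING THE RELAY FOR A GIVEN TRANSMIT COVARIANCE

The argument of this section applies to the more general model

$$Y_1=H_1X+Z_1,\qquad Y=H_0X+H_2X_1+Z,\qquad X_{1,i}=f_i(Y_1^{t_i},W), \tag{4}$$

where $X_1\in\mathbb R^m$ and $0\le t_1\le\dots\le t_m$. The numbers $t_i$ define a *schedule*: transmission $i$ comes after reception $t_i$ and before reception $t_i+1$. Let $\mathcal D$ be the set of matrices with $D_{ij}=0$ for $j>t_i$.

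Channel (1) corresponds to $H_0=H_2=I$, $H_1=aI$ and $t_i=i-1$. Other choices describe multiple antennas, intersymbol interference within a block, longer delays and half-duplex operation.

### A. The Optimal Rate

A *design* consists of precoders $D,F\in\mathcal D$ and symmetric matrices $B,V$ such that

$$\begin{bmatrix}B&(D-F)^T\\ D-F&V\end{bmatrix}\succeq0. \tag{5}$$

For a design, define

$$\begin{aligned}
\Theta&=(I+F^TH_2^TH_2F+B)^{-1},\\
J&=H_0^TH_0+H_1^TH_1-(H_1^T-H_0^TH_2F)\,\Theta\,(H_1^T-H_0^TH_2F)^T,\\
K_1&=D(I+H_1\Sigma H_1^T)D^T+V,\\
K_Y&=I+H_0\Sigma H_0^T+H_2DH_1\Sigma H_0^T+H_0\Sigma H_1^TD^TH_2^T+H_2K_1H_2^T,
\end{aligned} \tag{6}$$

and

$$R_1=\tfrac12\log\det(I+\Sigma J),\qquad R_2=\tfrac12\log\det K_Y+\tfrac12\log\det\Theta. \tag{7}$$

Let $\Phi(\Sigma,c)$ be the supremum of $\min\{R_1,R_2\}$ over designs with $\operatorname{Tr}K_1\le c$.

A relay may process $n$ independent blocks jointly, with their schedules interleaved in any way that preserves the order within each block. Let $I_n(\Sigma,c)$ be the supremum of the total mutual information over such interleavings and over relays of total energy at most $nc$.

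**Theorem 1:** In model (4) with $X\sim\mathcal N(0,\Sigma)$, for every $\Sigma\succeq0$ and $c>0$,

$$\sup_n\frac1nI_n(\Sigma,c)=\Phi(\Sigma,c).$$

*Proof:* See Appendixes B and C. ∎

The relay that approaches this rate sends $X_1=FY_1+U$. Here $U$ is a sequentially quantized version of $(D-F)Y_1$, with quantization noise covariance $V$. The precoder $D$ determines the correlation between the source and relay signals. Once $U$ is known to the destination, only $F$ forwards relay noise. The matrix $B$ is the total precision with which $Y_1$ is described digitally.

AF is the case $F=D$, $B=V=0$, in which $R_1=R_2$. CF is the case $D=F=0$.

### B. An Equivalent Convex Formulation

Let $\Gamma\succeq0$ be the covariance of a vector $(\tilde Y_1,\tilde X_1)$ with the dimensions of $(Y_1,X_1)$. Let $v_j(\Gamma)$ be the least mean square error in predicting $\tilde Y_{1,j}$ linearly from the entries that precede it in the schedule. Put

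$$E=[\,H_1^T,\ -H_0^TH_2\,],\qquad H=[\,0,\ H_2\,],\qquad J_\Gamma=H_0^TH_0+H_1^TH_1-E\Gamma E^T .$$

**Proposition 1:** $\Phi(\Sigma,c)$ is the value of the following convex program in $D\in\mathcal D$, $K_1$ and $\Gamma\succeq0$, with $K_Y$ as in (6):

$$\sup\ \min\Big\{\tfrac12\log\det(I+\Sigma J_\Gamma),\ \ \tfrac12\log\det K_Y+\tfrac12\sum_j\log v_j(\Gamma)\Big\} \tag{8a}$$

subject to $\operatorname{Tr}K_1\le c$ and

$$\begin{bmatrix}I\\-H\end{bmatrix}\Gamma\begin{bmatrix}I\\-H\end{bmatrix}^T\preceq\begin{bmatrix}I&D^T\\ D&K_1-DH_1\Sigma H_1^TD^T\end{bmatrix}\oplus I. \tag{8b}$$

*Proof:* See Appendix A. ∎

Thus, admitting nonlinear maps turns the nonconvex precoder design problem into a convex one.

## IV. OPTIMIZING THE TRANSMIT COVARIANCE

We return to channel (1). Interleaved Gaussian blocks form a longer Gaussian block, so Theorem 1 gives

$$R_{\rm NR}(P,Q)=\sup_k\ \sup_{\operatorname{Tr}\Sigma\le kP}\ \frac1k\Phi(\Sigma,kQ). \tag{9}$$

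In this case $\Theta=(I+F^TF+B)^{-1}$ and

$$\begin{aligned}
J&=AI-\Xi, &\Xi&=(aI-F)\Theta(aI-F)^T,\\
K_Y&=(I+aD)\Sigma(I+aD)^T+\Omega,\qquad&\Omega&=I+DD^T+V.
\end{aligned} \tag{10}$$

### A. Optimality of Linear Relaying at Low Powers

For $0<\lambda<A$, define

$$\nu=\frac{(A-\lambda)^2}{4A\lambda},\qquad \psi=\min\Big\{\frac1\lambda-\frac1A,\ \frac1{4\lambda}\Big\},\qquad \mu_0(\lambda)=\frac{\nu+4\sqrt{\nu\psi}}{1+\nu+\sqrt{\nu\psi}}. \tag{11}$$

**Theorem 2:** The following hold for every $a>0$.

1. Let $P,Q>0$, and let $(\lambda,\mu)$ be a supergradient of $2R_{\rm AF}$ at $(P,Q)$. If $\mu\ge1$, or if $0<\lambda<A$ and $\mu>\mu_0(\lambda)$, then $R_{\rm NR}(P,Q)=R_{\rm AF}(P,Q)$.
2. There is $\epsilon(a)>0$ such that this equality holds whenever $0<P\le\epsilon(a)$ and $0<Q\le\epsilon(a)P$.
3. Suppose that $|b|\le1$ before normalization. Then the minimum total energy per bit over all the schemes in (2) equals that over linear relays.

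*Proof:* See Appendix D. ∎

These are equalities at positive powers. In the region of part 2, no nonlinear map, of any memory, improves on the best AF rate with Gaussian codebooks.

### B. Suboptimality of Linear Relaying at High Relay Powers

**Proposition 2:** Fix $a,P>0$. There is $c_0>0$ such that, for all $Q>0$,

$$R_{\rm AF}(P,Q)\le\frac12\log(1+AP)-\frac{c_0}{\log(4+4Q/a^2)}.$$

In contrast, $R_{\rm NR}(P,Q)=\frac12\log(1+AP)-O(1/Q)$. Hence $R_{\rm AF}<R_{\rm NR}$ for all sufficiently large $Q$.

*Proof:* See Appendix E. ∎

### C. The Optimal Rate at High Source Powers

For $\gamma\ge0$, define

$$G(\gamma)=\max_{0\le\rho<1}\ \frac12\log\frac{1+a^2}{\dfrac1{1-\rho^2}+\dfrac{a^2}{1+\gamma+2\rho\sqrt\gamma}}. \tag{12}$$

**Theorem 3:** For every $a>0$,

$$\lim_{P\to\infty}\ \sup_{Q>0}\ \left|\frac{R_{\rm NR}(P,Q)-\frac12\log(1+P)}{G(Q/P)}-1\right|=0 .$$

In particular, if $P\to\infty$ and $Q/P\to0$, the optimal gain over a silent relay is $(1+o(1))\,a^2Q/(2P)$.

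*Proof:* See Appendix F. ∎

*Remark 1:* The choice $\rho=0$ in (12) gives the high-power gain of CF with white Gaussian codebooks. For $\gamma>0$, the derivative in $\rho$ is positive there, so this choice is never optimal. As $\gamma\to0$, the optimal gain is $1+a^2$ times that of CF.

*Remark 2:* Theorem 3 also gives a lower bound on the unrestricted capacity. For $a\le1$, decode-and-forward offers no gain, and its superposition with CF under single-letter Gaussian distributions does not improve on the better of the two [16]. For such $a$, fixed $\gamma>0$ and large $P$, the rate in Theorem 3 exceeds all of these.

## V. NUMERICAL EXAMPLES

*Example 1:* Let $a=10$ and $P=0.1$. Take $k=2$, let every entry of $\Sigma$ equal $0.1$, and let $D_{21}=0.05$. This linear scheme uses relay power $Q'=0.01375$ and shows that $2R_{\rm AF}(P,Q')-Q'>0.1267$. For $0<Q\le0.003$, bounding the output power gives

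$$2R_{\rm AF}(P,Q)-Q\le\log\big(1+(\sqrt P+\sqrt Q)^2\big)-Q<0.1260 .$$

Every supergradient at $(P,Q)$ therefore has $\mu>1$. By Theorem 2, $R_{\rm NR}=R_{\rm AF}$ on this whole interval.

*Example 2:* Let $a=1$ and $Q=P\to\infty$. The fraction in (12) becomes $4(1-\rho^2)/(3-\rho)$, which is largest at $\rho=3-2\sqrt2$. The optimal relay multiplies the effective signal-to-noise ratio by $24-16\sqrt2\approx1.373$. The corresponding factors are $4/3$ for CF and $1$ for decode-and-forward.

## VI. CONCLUSION

For Gaussian codebooks of any given covariance, the best nonregenerative relay is described by two causal precoders and a quantizer, and its rate is the value of a convex program. When the covariance is also optimized, the quantizer is unnecessary in a region of low powers and necessary at high relay power. At high source power, the optimal gain has the closed form (12).

Two limitations remain. At general powers, (9) still contains a supremum over block lengths and covariances. Also, the converse relies on Gaussian inputs, so it does not bound schemes with other input laws or with a decoding relay.

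## APPENDIX A
## PROOF OF PROPOSITION 1

The right side of (8b) is matrix concave in $(D,K_1)$, so the feasible set is convex. On this set, $V=K_1-D(I+H_1\Sigma H_1^T)D^T\succeq0$, and hence $K_Y\succeq I$. Also, the covariance of $(\tilde Y_1,-H_2\tilde X_1)$ is at most $I$, and hence $J_\Gamma\succeq0$. Both $K_Y$ and $J_\Gamma$ are affine in the variables, and each $v_j$ is an infimum of linear functions of $\Gamma$. The objective is therefore concave.

Take a feasible point with all $v_j>0$. Orthogonalizing the entries of $(\tilde Y_1,\tilde X_1)$ in the order of the schedule gives

$$\tilde Y_1=L_{11}\eta+L_{12}\eta',\qquad \tilde X_1=L_{21}\eta+L_{22}\eta'.$$

Here $\eta$ and $\eta'$ are the mutually uncorrelated innovations of the entries of $\tilde Y_1$ and $\tilde X_1$, respectively. The matrix $L_{11}$ is unit lower triangular, and $L_{21}\in\mathcal D$. Set

$$F=L_{21}L_{11}^{-1}\in\mathcal D,\qquad \Theta=L_{11}\operatorname{diag}(v_j)L_{11}^T .$$

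Deleting $\eta'$ leaves the covariance

$$\Gamma'=\begin{bmatrix}I\\F\end{bmatrix}\Theta\begin{bmatrix}I\\F\end{bmatrix}^T\preceq\Gamma. \tag{13}$$

Replacing $\Gamma$ by $\Gamma'$ preserves feasibility and does not decrease the first term of (8a). It preserves the second term, because $\prod_jv_j=\det\Theta$ for both matrices. We may thus restrict attention to matrices of the form (13) with $F\in\mathcal D$ and $\Theta\succ0$. For these, the objective is $\min\{R_1,R_2\}$.

After a congruence, (8b) for such a matrix reads

$$C\Theta C^T\preceq I\oplus V\oplus I,\qquad C=\begin{bmatrix}I\\F-D\\-H_2F\end{bmatrix}.$$

This is equivalent to

$$\begin{bmatrix}\Theta^{-1}&C^T\\ C&I\oplus V\oplus I\end{bmatrix}\succeq0 .$$

Taking the Schur complement of the two identity blocks gives (5), up to an immaterial sign, with $B=\Theta^{-1}-I-F^TH_2^TH_2F$. ∎

## APPENDIX B
## PROOF OF THE CONVERSE IN THEOREM 1

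First consider one block. Write $X=\Sigma^{1/2}X_0$ with $X_0\sim\mathcal N(0,I)$. Let $\tilde Y_1$ and $\tilde X_1$ be the errors of the conditional mean estimates of $Y_1$ and $X_1$ given $(X_0,Y,W)$, and let $\Gamma$ be their joint covariance. Put

$$K_1=\mathbb E[X_1X_1^T],\qquad D=\mathbb E[X_1Y_1^T](I+H_1\Sigma H_1^T)^{-1}.$$

We show that this point is feasible for (8) and that both terms of (8a) bound $I(X;Y\mid W)$.

*1) Feasibility:* Since $Y_1$ is Gaussian, its innovations after time $t_i$ are independent of $X_{1,i}$. Hence $D\in\mathcal D$.

The residual $X_1-DY_1$ is orthogonal to $Y_1$. It is a function of $(Y_1,W)$, and $\mathbb E[X\mid Y_1,W]$ is linear in $Y_1$. The residual is therefore orthogonal to $X$, and hence to $Z_1$. It is also independent of $Z$. It follows that $\mathbb E[YY^T]=K_Y$, and that the second moment matrix of

$$(Z_1,\ X_1-DH_1X,\ Z)$$

is the right side of (8b). The error in estimating this vector from $(X_0,Y,W)$ is $(\tilde Y_1,\tilde X_1,-H_2\tilde X_1)$. An error covariance is at most the second moment, which proves (8b).

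*2) The first bound:* Given $W$, the pair $(Y_1,Y)$ is equivalent to $(Y_1,H_0X+Z)$. So the law of $X_0$ given $(Y_1,Y,W)$ is Gaussian, with inverse covariance

$$\Lambda=I+\Sigma^{1/2}(H_0^TH_0+H_1^TH_1)\Sigma^{1/2}.$$

Its score, that is, the gradient of its log density evaluated at $X_0$, is

$$-X_0+\Sigma^{1/2}(H_1^TZ_1+H_0^TZ),$$

and has covariance $\Lambda$.

The law of $X_0$ given $(Y,W)$ is a mixture of these Gaussians. It thus has a smooth density, whose score is the conditional mean of the above score given $(X_0,Y,W)$. By the law of total variance, its average Fisher information matrix is

$$\Lambda-\Sigma^{1/2}E\Gamma E^T\Sigma^{1/2}=I+\Sigma^{1/2}J_\Gamma\Sigma^{1/2}.$$

Stam's inequality [17] states that a density with Fisher information matrix $\mathcal J$ has entropy at least $\frac12\log\det(2\pi e\mathcal J^{-1})$. Applying it for each value of $(Y,W)$ and using the concavity of $\log\det$ gives

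$$I(X;Y\mid W)=I(X_0;Y\mid W)\le\tfrac12\log\det(I+\Sigma J_\Gamma).$$

*3) The second bound:* By the chain rule,

$$I(X;Y\mid W)=h(Y\mid W)-h(Z)-h(Z_1)+\sum_jh(Y_{1,j}\mid Y_1^{j-1},X_0,Y,W).$$

By causality, the conditioning in the $j$th term determines every entry of $(\tilde Y_1,\tilde X_1)$ that precedes $\tilde Y_{1,j}$. That term is therefore at most $\frac12\log(2\pi e\,v_j(\Gamma))$. Since $h(Y\mid W)-h(Z)\le\frac12\log\det K_Y$, the second bound follows.

*4) Several blocks:* An interleaving of $n$ blocks is itself an instance of (4), so steps 1–3 apply to it. From the resulting $(D,K_1,\Gamma)$, extract the diagonal block belonging to each copy.

Each extracted precoder lies in $\mathcal D$. Each extracted triple satisfies (8b), since discarding the off-diagonal blocks of $D$ only increases the relevant principal submatrix on the right side.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Moreover, removing predictors cannot decrease any $v_j$. Each term of (8a) is thus at most the sum of the corresponding terms for the copies. Averaging the $n$ triples and using convexity gives $I_n(\Sigma,c)\le n\Phi(\Sigma,c)$. ∎

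## APPENDIX C
## PROOF OF ACHIEVABILITY IN THEOREM 1

By Proposition 1, $\Phi$ is concave in $c$, and hence continuous for $c>0$. Increasing $V$ preserves (5) and decreases neither $R_1$ nor $R_2$. It therefore suffices to approach $\min\{R_1,R_2\}$ for a design with $V\succ0$.

*1) A Gaussian test model:* Let $N_V\sim\mathcal N(0,V)$ and $N'\sim\mathcal N(0,I)$ be independent of each other and of $(X,Z_1,Z)$. Define

$$\begin{aligned}
U&=(D-F)Y_1+N_V,\qquad X_1=FY_1+U,\\
U_{m+1}&=\big(B-(D-F)^TV^{-1}(D-F)\big)^{1/2}Y_1+N',
\end{aligned} \tag{14}$$

and let $\mathbf U=(U_1,\dots,U_m,U_{m+1})$. The covariances of $X_1$ and $Y$ are $K_1$ and $K_Y$.

As a function of $(x,y_1)$, the negative log density of $(Y_1,\mathbf U,Y)$ given $X=x$ has Hessian

$$\begin{bmatrix}H_0^TH_0+H_1^TH_1&H_0^TH_2F-H_1^T\\ F^TH_2^TH_0-H_1&\Theta^{-1}\end{bmatrix}.$$

Hence $\operatorname{Cov}(Y_1\mid X,Y,\mathbf U)=\Theta$. Integrating out $y_1$ shows that $J$ is the Fisher information of $(Y,\mathbf U)$ about $X$. Consequently,

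$$\begin{aligned}
R_1&=I(X;Y,\mathbf U),\\
R_2&=I(X,Y_1,\mathbf U;Y)-I(Y_1;Y,\mathbf U\mid X)=I(X,\mathbf U;Y)-I(Y_1;\mathbf U\mid X).
\end{aligned}$$

Since $X-Y_1-\mathbf U$ is a Markov chain,

$$R_1-R_2=I(\mathbf U;Y_1)-I(\mathbf U;Y). \tag{15}$$

*2) Sequential quantization:* We use the conditional strong functional representation lemma [13, Thm. 1 and (2)]. It states that, for random variables $(T_0,T_1,T_2)$ with $I=I(T_1;T_2\mid T_0)<\infty$, one can write $T_2=g(T_0,T_1,W')$ with $W'$ independent of $(T_0,T_1)$ and, in bits,

$$H(T_2\mid T_0,W')\le I+\log_2(I+1)+4 .$$

Run $n$ blocks in parallel, completing each step of the schedule in all blocks before the next step. Call this a *superblock*. For $i=1,\dots,m+1$, apply the lemma to $n$ copies of $(U^{i-1},Y_1^{t_i},U_i)$ with a fresh independent dither. In the last step, use all of $Y_1$. Let $W$ collect the dithers.

The resulting relay is causal and reproduces exactly $n$ independent copies of the law (14). The mutual informations in the $m+1$ steps add up to $n$ times the single-block value of $I(\mathbf U;Y_1)$, and $H(\mathbf U\mid W)$ exceeds this sum by at most $O(\log n)$.

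For the rest of the proof, all variables refer to a superblock. Let $S$ be the rank of $\mathbf U$ among the atoms of its law given $W$, ordered by decreasing probability. Then $(S,W)$ determines $\mathbf U$. Also $\mathbb E\log S\le H(\mathbf U\mid W)<\infty$, so $H(S)<\infty$.

Put $\alpha=I(W;Y)$ and $\beta=H(S\mid W,Y)$. Since $X$ and $W$ are independent, (15) gives

$$\begin{aligned}
I(X;Y,S\mid W)&\ge nR_1,\\
\beta-\alpha=H(\mathbf U\mid W)-I(\mathbf U,W;Y)&\le n(R_1-R_2)+O(\log n).
\end{aligned} \tag{16}$$

*3) Conveying the indices:* Suppose that $\alpha>0$. Choose $\theta\in[0,1]$ and $\alpha'$ with $\theta\beta<\alpha'<\alpha$. Transmit in rounds of $l$ superblocks. For each round, independently draw

- a codebook of $\lceil e^{l\alpha'}\rceil$ independent sequences of $l$ dithers, and
- a random binning, into as many bins, of sequences of $\lfloor\theta l\rfloor$ indices $S$.

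These draws form the overall dither $\mathcal C$. At the end of a round, the relay bins its first $\lfloor\theta l\rfloor$ indices. The bin number selects the dither sequence used in the next round. The first round uses a fixed bin number.

A fresh codebook is independent of the number that selects from it. The tuples $(X,W,S,Y)$ of all superblocks are therefore independent and have the law of step 2. In particular, the relay energy per block is $\operatorname{Tr}K_1$.

Fix the number of rounds and let $l\to\infty$. Since $\alpha'<I(W;Y)$, the channel coding theorem shows that the destination recovers the bin numbers with vanishing error probability. Since $\theta\beta<\alpha'$, the Slepian–Wolf theorem shows that it then recovers the binned indices of all rounds but the last. By Fano's inequality, applied after truncating $S$, whose entropy is finite, the residual entropy of these quantities is $o(l)$.

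Revealing them thus changes the total mutual information given $\mathcal C$ by $o(l)$. As the number of rounds grows, the mutual information per superblock is, in the limit, at least

$$\theta I(X;Y,S\mid W)+(1-\theta)I(X;Y\mid W)\ge I(X;Y,S\mid W)-(1-\theta)\beta .$$

We can bring $(1-\theta)\beta$ arbitrarily close to $\max\{\beta-\alpha,0\}$. If $\alpha=0$, the same bound holds with $\theta=0$ and no coding. By (16), dividing by $n$ and letting $n\to\infty$ gives $\min\{R_1,R_2\}$. ∎

## APPENDIX D
## PROOF OF THEOREM 2

The supergradient satisfies $\lambda,\mu\ge0$ and, for all $P',Q'\ge0$,

$$2R_{\rm AF}(P',Q')-\lambda P'-\mu Q'\le 2R_{\rm AF}(P,Q)-\lambda P-\mu Q. \tag{17}$$

For part 1, it is therefore enough to show that, for each $k$, the supremum of

$$2\min\{R_1,R_2\}-\lambda\operatorname{Tr}\Sigma-\mu\operatorname{Tr}K_1 \tag{18}$$

over covariances and designs equals its supremum over covariances and linear relays.

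### A. The Case $\mu\ge1$, and Part 3

Add $[F,\ I]^T[F,\ I]$ to the matrix in (5) and take a Schur complement. This gives $\Theta^{-1}\succeq I+D^T(I+V)^{-1}D$, so that $\det\Theta\le\det(I+V)/\det\Omega$. Since $\Omega\succeq I+DD^T$,

$$2R_2\le\log\frac{\det K_Y}{\det\Omega}+\log\det(I+V)\le2r(\Sigma,D)+\operatorname{Tr}V. \tag{19}$$

The linear relay $D$ uses energy $\operatorname{Tr}K_1-\operatorname{Tr}V$. If $\mu\ge1$, it therefore does at least as well in (18).

For part 3, let $\eta$ be the supremum of $2r$ divided by the total energy. Direct transmission shows that $\eta\ge1\ge b^2$. Before normalization, the relay energy is $\operatorname{Tr}K_1/b^2$. By (19),

$$2R_2\le\eta\Big(\operatorname{Tr}\Sigma+\frac{\operatorname{Tr}K_1-\operatorname{Tr}V}{b^2}\Big)+\operatorname{Tr}V\le\eta\Big(\operatorname{Tr}\Sigma+\frac{\operatorname{Tr}K_1}{b^2}\Big).$$

Together with Theorem 1, this proves part 3.

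### B. The Case $\mu>\mu_0(\lambda)$

Define $\tau\in(0,1)$ by $\tau/(1-\tau)=\nu+\sqrt{\nu\psi}$. Expression (18) is at most

$$\mathcal L=2(1-\tau)R_1+2\tau R_2-\lambda\operatorname{Tr}\Sigma-\mu\operatorname{Tr}K_1,$$

with equality for linear relays. On a superlevel set of $\mathcal L$, the trace penalties bound $\Sigma$, $D$ and $V$. The term $\tau\log\det\Theta$ then bounds $F$ and $B$. So $\mathcal L$ has a maximizer, and we show that it is linear.

*1) Two comparisons:* Let $J_0=(I+aD)^T\Omega^{-1}(I+aD)$. Then

$$J_0\preceq J,\qquad F\Theta F^T\preceq I-K_Y^{-1}. \tag{20}$$

In model (14), the first inequality compares the Fisher informations of $Y$ and $(Y,\mathbf U)$ about $X$. The second compares $\operatorname{Cov}(Z\mid X,Y,\mathbf U)$ with $\operatorname{Cov}(Z\mid Y)$. Both extend to singular $V$ by continuity.

*2) Varying the covariance:* Let $N=I+\Sigma^{1/2}J\Sigma^{1/2}$, and define $N_0$ in the same way from $J_0$. Note that $\det K_Y=\det\Omega\,\det N_0$. Stationarity under $\Sigma\mapsto\Sigma^{1/2}(I+\epsilon M)\Sigma^{1/2}$, for all symmetric $M$, gives

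$$(1-\tau)(I-N^{-1})+\tau(I-N_0^{-1})=\lambda\Sigma+\mu a^2\Sigma^{1/2}D^TD\Sigma^{1/2}.$$

Using (20) and $J\preceq AI$, we obtain

$$(I+A\Sigma)^{-1}\preceq N^{-1}\preceq I-\lambda\Sigma .$$

In particular, $\|\Sigma\|\le1/\lambda-1/A$.

Put $\Psi=\Sigma^{1/2}N^{-1}\Sigma^{1/2}$, so that $\Psi\preceq\Sigma-\lambda\Sigma^2$. The matrix $\Psi\Xi$ has the same eigenvalues as $N^{-1}(I+A\Sigma)-I$. These are at most $\max_s(1+As)(1-\lambda s)-1=\nu$. With $T=\Theta(aI-F)^T$, we conclude that

$$\|\Psi\|\le\psi,\qquad\|\Theta^{-1/2}T\Psi^{1/2}\|^2\le\nu. \tag{21}$$

*3) Varying the quantizer:* Let $\Delta=D-F$. Keep $\Sigma$ and $D$ fixed, and multiply $(\Delta,B,V)$ by $t>0$. This preserves (5). A dot will denote the derivative at $t=1$. Define

$$B'=B-\Delta^TF-F^T\Delta+F^TVF,\qquad \Delta'=\Delta-VF .$$

A congruence applied to (5) gives

$$\begin{bmatrix}B'&\Delta'^T\\ \Delta'&V\end{bmatrix}\succeq0. \tag{22}$$

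Let $x=\operatorname{Tr}\Theta B'\ge0$ and $v=\operatorname{Tr}V$. The derivative of $\Theta^{-1}$ is $B'-F^TVF$. By (20),

$$2\dot R_2=\operatorname{Tr}\big[(K_Y^{-1}+F\Theta F^T)V\big]-x\le v-x .$$

Similarly,

$$2\dot R_1=\operatorname{Tr}\big[\Psi T^T(B'-F^TVF)T\big]-2\operatorname{Tr}[\Psi\Delta'T]-2\operatorname{Tr}[\Psi VFT].$$

By (21), the first trace is at most $\operatorname{Tr}[\Psi T^TB'T]\le\nu x$. By (22) and the Cauchy–Schwarz inequality,

$$|\operatorname{Tr}[\Psi\Delta'T]|^2\le\operatorname{Tr}[\Psi V]\,\operatorname{Tr}[\Psi T^TB'T]\le\nu\psi\,xv .$$

Since $\|F\Theta^{1/2}\|\le1$, we also have $|\operatorname{Tr}[\Psi VFT]|\le v\|FT\Psi\|\le v\sqrt{\nu\psi}$. Hence

$$2\dot R_1\le\nu x+2\sqrt{\nu\psi}\,(\sqrt{xv}+v). \tag{23}$$

Using $2\sqrt{xv}\le x+v$ and the definition of $\tau$, we find

$$0=\dot{\mathcal L}\le(\mu_0(\lambda)-\mu)\,v .$$

Thus $V=0$, and (5) forces $F=D$. With $v=0$, (23) gives $0=\dot{\mathcal L}\le-(1-\tau)\sqrt{\nu\psi}\,x$. So $x=0$ and $B=0$. This proves part 1.

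### C. Proof of Part 2

Consider any sequence along which $P\to0$ and $Q/P\to0$, with any choice of supergradients. We have $2R_{\rm AF}(P,Q)\le(\sqrt P+\sqrt Q)^2$. Taking $P'=Q'=0$ in (17) gives $\limsup\lambda\le1$. For fixed $(P',Q')$, (17) also gives

$$2R_{\rm AF}(P',Q')\le\lambda P'+\mu Q'+o(1). \tag{24}$$

Taking $Q'=0$ and $P'$ small shows that $\lambda\to1$.

Next let $e=k^{-1/2}(1,\dots,1)^T$ and $\theta=(k-1)/(2k)$, with $k\ge2$. Let $D$ be $t$ times the strictly lower triangular part of $ee^T$, and let $\Sigma=2a\theta t\,ee^T$. Then $e^TDe=\theta t$, the relay energy is $\theta t^2+O(t^3)$, and

$$2r(\Sigma,D)=\operatorname{Tr}\Sigma+2a^2\theta^2t^2+O(t^3).$$

Insert this scheme in (24), and then let $t\to0$ and $k\to\infty$. The result is $\liminf\mu\ge a^2$.

On the other hand, (11) gives

$$\frac{\mu_0(1)}{a^2}\le\frac{a^2}{4A}+\min\Big\{\frac{2a}A,\frac1{\sqrt A}\Big\}\le\frac1{16}+\frac{\sqrt3}2<1,$$

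because the middle expression increases up to $a^2=1/3$ and decreases afterwards. Since $\mu_0$ is continuous at $1$, part 1 eventually applies along every such sequence. This proves part 2. ∎

## APPENDIX E
## PROOF OF PROPOSITION 2

For a linear relay, the eigenvalues of $\Xi$ are those of the Rayleigh quotient

$$\frac{|(aI-D)x|^2}{|x|^2+|Dx|^2}.$$

With $y=|(aI-D)x|/|x|$, this quotient is at least $y^2/(1+(a+y)^2)$, which is increasing in $y$. Let $\xi_0=a^2/(4+9a^2)$ be its value at $y=a/2$. Suppose that exactly $pk$ eigenvalues of $\Xi$ exceed $\xi_0$.

Then $aI-D$ has at least $(1-p)k$ singular values that are at most $a/2$. The product of all its singular values is $a^k$, and the sum of their squares is at most $k(a^2+Q)$. Hence $p>0$ and

$$1\le4^{-(1-p)}\Big(\frac{1+Q/a^2}{p}\Big)^p .$$

Since $p\log(1/p)\le1/e<\log4-1$, this gives $p\ge1/\log(4+4Q/a^2)$.

Let $\lambda=A/(1+AP)$ and $\phi(g)=\max_{s\ge0}[\log(1+gs)-\lambda s]$. Water-filling over the eigenvalues of $J=AI-\Xi$ gives

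$$\frac2k\,r(\Sigma,D)\le\lambda P+(1-p)\phi(A)+p\,\phi(A-\xi_0).$$

Here $\lambda P+\phi(A)=\log(1+AP)$ and $\phi(A-\xi_0)<\phi(A)$. This proves the first claim.

For the second, $J\preceq AI$ gives $R_{\rm NR}\le\frac12\log(1+AP)$. The design with $k=1$, $D=F=0$, $V=Q$ and $B=Q/(1+AP)$ achieves

$$\frac12\log\frac{(1+AP)(1+P+Q)}{1+AP+Q}. \qquad ∎$$

## APPENDIX F
## PROOF OF THEOREM 3

Write $g_P(\gamma)=R_{\rm NR}(P,\gamma P)-\frac12\log(1+P)$ and $\kappa=1+\gamma+2\rho\sqrt\gamma$.

### A. Achievability for Fixed $\gamma$

Fix $\gamma>0$, $\rho\in(0,1)$ and $k$. Put $\sigma=\sqrt{1-\rho^2}$ and $q=\sigma/\sqrt\kappa<1$. Let $M$ be the $k\times k$ lower triangular Toeplitz matrix of the all-pass filter $(q-z)/(1-qz)$:

$$M_{ii}=q,\qquad M_{ij}=-(1-q^2)q^{i-j-1}\quad(i>j).$$

Summing geometric series gives $MM^T=I-uu^T$, where $u_i=\sqrt{1-q^2}\,q^{i-1}$ and $|u|\le1$.

Since $\kappa-\sigma^2=(\rho+\sqrt\gamma)^2$, the strictly lower triangular matrix

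$$C=\frac{\sqrt\kappa M-\sigma I}{\rho+\sqrt\gamma}$$

satisfies $\|C\|_F^2\le k$. Let $L=\sigma I+\rho C$. Put $t=A\sigma^2/(\kappa+a^2\sigma^2)\in(0,1)$ and $\beta=1/t-1$, and choose

$$\Sigma=PLL^T,\quad D=\frac{\sqrt\gamma}{a}CL^{-1},\quad F=0,\quad B=\beta I,\quad V=\frac{DD^T}{\beta}+\kappa P\,uu^T .$$

Condition (5) holds, and $\operatorname{Tr}\Sigma\le kP$. As $D$ does not depend on $P$, we have $\operatorname{Tr}K_1\le(k\gamma+\kappa)P+O(1)$.

Now $(I+aD)L=\sqrt\kappa M$, so $K_Y\succeq\kappa PI$. Also $\Theta=tI$, $\det\Sigma=(\sigma^2P)^k$ and $\sigma^2(A-a^2t)=\kappa t$. Hence

$$\min\{R_1,R_2\}\ge\frac k2\log(\kappa tP),\qquad \kappa t=\frac{A}{1/\sigma^2+a^2/\kappa}.$$

For any $\gamma'>\gamma$, this design meets the relay power $\gamma'P$ once $k$, and then $P$, are large. Since $G$ is continuous, $\liminf_{P\to\infty}g_P(\gamma')\ge G(\gamma')$ for every $\gamma'>0$.

### B. Two Bounds Valid for Every Design

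Take any $k$, covariance and design meeting the powers $(P,\gamma P)$, and let $R=\min\{R_1,R_2\}/k$. Let $s_j$ be the eigenvalues of $\Sigma$. Let $\xi_j\in(0,A]$ be the diagonal entries of $\Xi$ in a corresponding orthonormal eigenbasis. Denote averaging over $j$ by $\langle\cdot\rangle$, and define $\Pi$ and $\rho\in[0,1]$ by

$$\Pi=\exp\langle\log(1+a^2s)\rangle=1+a^2P(1-\rho^2).$$

Let $LL^T$ now be the Cholesky factorization of $I+a^2\Sigma$, and let $L_<$ be the strictly lower triangular part of $L$. The squared diagonal entries of $L$ have geometric mean $\Pi$, so $\|L_<\|_F^2\le ka^2P\rho^2$. Since $D$ and $DL$ are strictly lower triangular,

$$a^2\operatorname{Tr}(D\Sigma)=\operatorname{Tr}(DLL_<^T)\le\|DL\|_F\|L_<\|_F\le kaP\rho\sqrt\gamma .$$

It follows that $\operatorname{Tr}K_Y\le k(1+\kappa P)$. Since $F$ is also strictly lower triangular, $\det\Xi=a^{2k}\det\Theta$. Hadamard's inequality applied to (7) now gives

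$$2R\le\langle\log(1+s(A-\xi))\rangle,\qquad 2R\le\log(1+\kappa P)+\langle\log(\xi/a^2)\rangle. \tag{25}$$

### C. Converse for Fixed $\gamma$

Let $\delta=\langle(1+a^2s)^{-1}\rangle\le1$. We have

$$\frac{1+s(A-\xi)}{1+a^2s}\le\frac1{1+a^2s}+\frac{A-\xi}{a^2}.$$

By Jensen's inequality, (25) implies

$$\frac{e^{2R}}{\Pi}\le\delta+\frac{A-\langle\xi\rangle}{a^2},\qquad \frac{e^{2R}}{1+\kappa P}\le\frac{\langle\xi\rangle}{a^2}.$$

Adding these inequalities gives

$$e^{2R}\Big(\frac{a^2}{\Pi}+\frac{a^2}{1+\kappa P}\Big)\le A+a^2\delta. \tag{26}$$

We may assume that $e^{2R}\ge1+P$. Then (26) shows that $\Pi\ge a^2(1+P)/(A+a^2)$. With $x_j=(1+a^2s_j)/(1+a^2P)$,

$$\langle x-1-\log x\rangle\le\log\frac{1+a^2P}{\Pi}=O(1),$$

where the constant depends only on $a$. The terms of this average are nonnegative. The fraction of indices with $x_j\le(1+a^2P)^{-1/2}$ is therefore $O(1/\log P)$, and hence $\delta=O(1/\log P)$ uniformly in $k$.

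Substituting in (26) and maximizing over $\rho\in[0,1]$ gives $\limsup_{P\to\infty}g_P(\gamma)\le G(\gamma)$.

### D. A Converse Uniform in $\gamma$

Fix $\epsilon\in(0,\frac12)$. We show that, for all sufficiently large $P$ and all $\gamma>0$,

$$2g_P(\gamma)\le\frac{a^2\gamma}{1-2\epsilon}. \tag{27}$$

Put $\tau=a^2P/(1+AP)\le a^2/A$ and $\omega=(1-\epsilon)/A$, and define

$$f(s)=\sup_{0<\xi\le A}\big[(1-\tau)\log(1+s(A-\xi))+\tau\log(\xi/a^2)\big]-\omega\log(1+a^2s).$$

For $s>0$, the weighted arithmetic–geometric mean inequality gives $f(s)\le\chi(s)$, where

$$\chi(s)=\log\frac{1+As}{1+AP}-\tau\log\frac sP+(1-\tau)\log(1+P)-\omega\log(1+a^2s).$$

Differentiating twice,

$$s^2\chi''(s)\le1-\frac\epsilon A-\Big(\frac{As}{1+As}\Big)^2 .$$

Thus $\chi$ is concave on an interval $[s_0,\infty)$ that does not depend on $P$.

As $P\to\infty$, we have $\chi(P)\to\infty$ and $P\chi'(P)\to\epsilon/A$, while $f$ stays bounded above on $[0,s_0]$. For large $P$, the tangent to $\chi$ at $P$ therefore has positive slope and lies above $f$ on all of $[0,\infty)$. Since $\langle s\rangle\le P$, this gives $\langle f(s)\rangle\le\chi(P)$.

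Combine the two bounds in (25) with weights $1-\tau$ and $\tau$. For large $P$,

$$\begin{aligned}
2R-\log(1+P)&\le\tau\log\frac{1+\kappa P}{1+P}+\omega\log\frac{\Pi}{1+a^2P}\\
&\le\frac{a^2\gamma+2a^2\rho\sqrt\gamma-(1-2\epsilon)\rho^2}{A}.
\end{aligned}$$

Maximizing over $\rho$ proves (27).

### E. Uniformity

The functions $g_P$ are nondecreasing and at most $\frac12\log A$. By Sections A and C, they converge pointwise to the continuous function $G$, which tends to $\frac12\log A$ as $\gamma\to\infty$. Hence $g_P/G\to1$ uniformly on $[\gamma_0,\infty)$, for every $\gamma_0>0$.

The inequalities $1/(1-\rho^2)\ge1+\rho^2$ and $1/\kappa\ge2-\kappa$ show that the denominator in (12) is at least $A(1-a^2\gamma)$. The choice $\rho=a^2\sqrt\gamma$ attains this value up to $O(\gamma^2)$. Thus $G(\gamma)/\gamma\to a^2/2$ as $\gamma\to0$.

For $0<\gamma\le\gamma_0$ and large $P$, concavity and (27) give

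$$\frac{g_P(\gamma_0)}{\gamma_0}\le\frac{g_P(\gamma)}{\gamma}\le\frac{a^2}{2(1-2\epsilon)} .$$

Letting $P\to\infty$, and then $\gamma_0,\epsilon\to0$, completes the proof. ∎
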